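# HOW MANY POLICIES COVER ALL SAFETY THRESHOLDS? A TRANSITION AT LOGARITHMICALLY MANY STATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study a finite, time-independent Markov decision process with $n$ states, $k$ actions, one goal reward, and a fixed number $d\ge3$ of safety rewards. Each user picks thresholds that the safety rewards must meet at every step. It is known that $O((nk)^d)$ policies suffice to give every user an optimal one. We ask how far this family can shrink if optimality is relaxed and safety is not. With $o(\log k)$ states, $k^{\lfloor d/2\rfloor+o(1)}$ policies contain a safe one for every user who has one. Our main result is that this saving disappears at logarithmically many states: for $C_d\log k\le n\le k$, safety alone requires $\Theta((nk)^{d-1})$ policies in the worst case. We also prove lower and upper bounds that interpolate between the two exponents in terms of the horizon and the number of outcomes of an action. With polylogarithmically many states, $\Omega(k^{d-1})$ policies can be needed even if each user asks only for a one percent chance of safely reaching the goal.

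## 1 INTRODUCTION

A sequential treatment plan has to relieve symptoms while keeping several side effects tolerable, and patients disagree about what is tolerable. A clinic that wants to approve its plans in advance therefore needs a list with a suitable plan for every patient. Such a problem may have few clinical states and very many actions, since an action can be any combination of drugs and doses. We ask how long the list must be.

Anonymous (n.d.) formalized this problem with $d$ instantaneous safety thresholds and introduced the data structure DecRect to solve it for all thresholds at once. With $n$ states and $k$ actions, a DecRect has $O((enk/d)^d)$ rows, and one policy per row suffices. For exact optimality, a simple product example shows that the exponent $d$ is necessary. That example depends on reward differences of size $1/k$, which few users would care about. The useful question is what can be saved by ignoring such differences while still enforcing every threshold.

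We show that the exponent of $k$ drops to $\lfloor d/2\rfloor$ in small models, and we locate the point at which this stops. Our lower bound uses random transitions to make an agent justify the numbers it announces. A state stores only a small residue. An action announces a whole number, and a random successor state challenges one of its prefixes. In this way $O(\log k)$ states enforce a linear equation among $d$ thresholds that each take $\Omega(k)$ values.

The closest work is Anonymous (n.d.), which builds on the treatment of linear preferences by Lizotte et al. (2012) and gives no lower bounds. Safety thresholds correspond to the bottleneck objectives studied by Gorski et al. (2012). Bazgan et al. (2013) bound non-dominated sets by the width of a product of chains, which is where the exponent $d-1$ comes from. When states are plentiful, that exponent is easy to reach up to logarithms: turn each gate of a merging network (Batcher, 1968) into a state. This uses at least one state per threshold value, whereas we use logarithmically many states in total. The exponent $\lfloor d/2\rfloor$ is that of a union of orthants (Boissonnat et al., 1998; Kaplan et al., 2008). The approximate Pareto sets of Papadimitriou & Yannakakis (2000) obtain their small size by relaxing the objectives, which here would mean violating thresholds.

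Let $h$ be the smaller of the horizon $T$ and the largest number of successors of an action. For fixed $d\ge 3$, we prove the following:

- **A lower bound for safety alone.** For $h\ge8d$ and $C_dh\le n\le k$, a family may need $\Omega(\min\{(nk)^{d-1},\,(nk)^{\lfloor d/2\rfloor}(n/h)^{dh/60}\})$ policies.
- **A lower bound that tolerates violations.** With horizon $O(\log k)$ and $(\log k)^{O(d)}$ states, $\Omega(k^{d-1})$ policies may be needed for any fixed positive success probability. This holds even for randomized, history-dependent policies.
- **Upper bounds.** Safety needs at most $O(\min\{(nk)^{d-1},\,(nk)^{\lfloor d/2\rfloor}(2dn^2)^{dh}\})$ policies. For $h\le\sqrt n$, this matches the first bound up to the constant in front of $dh$. For goal rewards in $[0,1]$, additive error $\varepsilon$ needs at most $O((nk)^{\lfloor d/2\rfloor}(4dnT/\varepsilon)^{4dh})$ policies.

Section 2 fixes notation and Section 3 states the problem. Section 4 gives the lower bounds. Section 5 gives the upper bounds and compares the two. Section 6 lists what remains open.

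## 2 PRELIMINARIES

We write $[d]=\{1,\dots,d\}$ and $q=\lfloor d/2\rfloor$. Vectors are compared coordinatewise, $x\wedge x'$ is the coordinatewise minimum, and $\mathbf 1_i$ is the $i^{th}$ unit vector. Logarithms are binary. Hidden multiplicative constants may depend on $d$. The symbols $\gamma_d, C_d$ denote positive constants that depend only on $d$ and may differ between statements.

**Definition 1.** *Fix integers $B\ge2$ and $L\ge1$. For an integer $0\le v<B^L$ and $0\le j\le L$, the $j^{th}$ prefix of $v$ is $v^{(j)}=\lfloor v/B^{L-j}\rfloor$.*

Thus $v^{(0)}=0$, $v^{(L)}=v$, and
$$Bv^{(j-1)}\le v^{(j)}\le Bv^{(j-1)}+B-1. \tag{1}$$

Fix also a positive integer $K\le B^L$ and put $Z_j=(K-1)^{(j)}$. For $z\in\mathbb Z_{\ge0}^d$ with $\sum_i z_i\le K-1$, define the *slack*
$$E_j=Z_j-\sum_{i} z_i^{(j)}.$$
The floor of a sum of $d$ numbers exceeds the sum of their floors by an integer in $[0,d-1]$. Hence $E_j\ge0$, and $E_j<d$ whenever $\sum_i z_i=K-1$. By (1),
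$$E_0=0,\qquad E_j\le BE_{j-1}+B-1. \tag{2}$$

## 3 SETUP

An MDP has a set $S$ of $n$ states, a set $A$ of $k$ actions, an initial state, and a horizon $T$. Put $m=nk$. The transition probabilities $P$ and rewards $r:S\times A\to\mathbb R^{d+1}$ do not depend on time. The last coordinate of $r$ is the goal reward $\mathrm{goal}(s,a)\in[0,1]$. The *branching* $b\le n$ is the largest support size of any $P(\cdot\mid s,a)$.

It is convenient to change signs. The *cost* $c(s,a)\in\mathbb R^d$ is the negated vector of safety rewards. A threshold vector $\delta$ becomes the *budget* $x=-\delta$. A pair $(s,a)$ is *allowed* at $x$ if $c(s,a)\le x$.

A policy $\pi:[T]\times S\to A$ is *safe* at $x$ if every pair it uses with positive probability is allowed. Its value at $x$ is its expected total goal reward if it is safe, and $-\infty$ otherwise. This is the scalarization of Anonymous (n.d.). Let $V(x)$ be the best value, and call $x$ *feasible* if $V(x)>-\infty$.

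**Problem Statement** A family of policies is a *safe cover* if it contains a safe policy for every feasible $x$. It is an *$\varepsilon$-cover* if it contains a policy of value at least $V(x)-\varepsilon$ for every feasible $x$. We want to bound the least sizes $N_{\rm safe}$ and $N_\varepsilon$ of such families.

Clearly $N_{\rm safe}\le N_\varepsilon\le N_0$. Moreover, $N_0$ is at most the number of rows of any DecRect for $V$, since one can take an optimal policy at the corner of each row.

**Example.** Let the agent pass through $d$ states in order. In state $i$, action $a\in[k]$ costs $a\mathbf 1_i$ and earns $a/k$. At a budget $x\in[k]^d$, the only optimal action sequence is $x$. Thus $N_0\ge k^d$, although $N_{\rm safe}=1$.

Lower bounds on $N_{\rm safe}$ will come from a standard fooling-set argument.

**Lemma 1.** *Let $U$ be a set of feasible budgets such that $x\wedge x'$ is infeasible for all distinct $x,x'\in U$. Then $N_{\rm safe}\ge|U|$.*

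*Proof.* A policy that is safe at both $x$ and $x'$ is safe at $x\wedge x'$. $\square$

**Example.** Let the agent pass through $q$ states. In state $i$, action $a\in[k]$ costs $a\mathbf 1_{2i-1}+(k-a)\mathbf 1_{2i}$. Applying Lemma 1 to the total costs of the action sequences gives
$$N_{\rm safe}\ge k^{q}. \tag{3}$$

## 4 LOWER BOUNDS: MANY POLICIES FROM FEW STATES

In this section, we raise the exponent in (3) to $d-1$. We describe the users in Section 4.1 and the MDP in Section 4.2. Sections 4.3 and 4.4 establish its correctness and size. Section 4.5 treats users who tolerate violations.

**Theorem 1.** *Let $d\ge3$, $h\ge8d$, and $C_dh\le n\le k$. There is an MDP with $n$ states, $k$ actions, zero goal rewards, and branching at most $h$ such that, for every horizon $T\ge h$,*
$$N_{\rm safe}\ \ge\ \gamma_d\min\Big\{(nk)^{d-1},\ (nk)^{\lfloor d/2\rfloor}\,(n/h)^{dh/60}\Big\}.$$

### 4.1 The Users

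Let $B,L,K$ be as in Section 2, and let $R\ge1$ be an integer. For $i\in[q]$, call coordinates $2i-1$ and $2i$ *partners*. Let $Y$ consist of the vectors $y\in\{0,\dots,R-1\}^d$ in which each pair of partners sums to $R-1$, with $y_d=0$ if $d$ is odd. Define
$$U=\Big\{Ky+z:\ y\in Y,\ z\in\mathbb Z_{\ge0}^d,\ \sum_i z_i=K-1\Big\}.$$
Then
$$|U|=R^q\binom{K+d-2}{d-1}\ \ge\ \frac{(RK)^q\,K^{d-1-q}}{(d-1)!}. \tag{4}$$

### 4.2 Construction of the MDP

For now, each state has its own list of actions. Every action moves to a uniformly random member of its set of successors. Let $\Lambda=d(d+1)B$. All residues are modulo $\Lambda$. There are four kinds of states.

- **End** has one action, a self-loop of cost zero.
- **Start**, the initial state, has an action for each $\rho\in\mathbb Z_\Lambda^d$ with $\sum_i\rho_i\equiv Z_L$. It costs zero, and its successors are $\mathrm{Read}(i,L,\rho_i)$ for $i\in[d]$.
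- **Read**$(i,j,\sigma)$ exists for $i\in[d]$, $j\in[L]$, $\sigma\in\mathbb Z_\Lambda$. It has an action $(u,p)$ for all integers $0\le u<R$ and $0\le p\le Z_j$ with $p\equiv\sigma$, where $u=0$ if $i$ has no partner. The cost is $Ku+B^{L-j}p$ in coordinate $i$, $K(R-1-u)$ in its partner, and zero elsewhere. The successor is End if $j=1$. Otherwise the successors are
$$\mathrm{Check}\big(i,\,l,\,\lfloor p/B^{j-l}\rfloor\big),\qquad 1\le l<j.$$
- **Check**$(i,j,\sigma)$ exists for $i\in[d]$, $j\in[L-1]$, $\sigma\in\mathbb Z_\Lambda$. It has an action for each $\rho\in\mathbb Z_\Lambda^d$ such that $\rho_i=\sigma$ and the residue of $Z_j-\sum_{i'}\rho_{i'}$ lies in $\{0,\dots,d-1\}$. It costs zero, and its successors are $\mathrm{Read}(i',j,\rho_{i'})$ for $i'\in[d]$.

A state whose list is empty receives one action that leads to End and costs $RK$ in every coordinate. No budget considered below allows this action.

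Every run reaches End within $2L$ steps. Given a budget $x\ge0$, call End *viable*, and call another state viable if it has an allowed action whose successors are all viable. For $T\ge2L$, the budget is feasible exactly when Start is viable.

### 4.3 Correctness

A cost can stop the agent from overstating a budget, but it cannot stop understatement. The Check states do that. The coordinates have a bounded sum, so lower bounds on the other coordinates give an upper bound on the remaining one. This principle is borrowed from monotone circuits for slice functions (Berkowitz, 1982). We apply it one digit at a time, which keeps the errors small enough to be detected modulo $\Lambda$.

The following lemma makes this precise. Its proof is in Section A of the Appendix.

**Lemma 2.** *Let $x=Ky+z$ with $y\in Y$, $z\in\mathbb Z_{\ge0}^d$, and $\sum_i z_i\le K-1$. Then Start is viable at $x$ if and only if $\sum_i z_i=K-1$.*

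**Example.** Take $d=3$, $B=10$, $L=4$, $K=10^4$, and $R=1$, so that $\Lambda=120$. The user $(2718,3141,4140)$ announces $2718$ in $\mathrm{Read}(1,4,78)$. The announcement $2598$ is cheaper and has the same residue. However, it may lead to $\mathrm{Check}(1,3,259)$. That state is not viable, because $259$ is $12$ below the true prefix $271$, and carries can explain a difference of at most $2$.

Now take distinct $x=Ky+z$ and $x'=Ky'+z'$ in $U$. Both are feasible by Lemma 2. If $y=y'$, the coordinates of $z\wedge z'$ sum to less than $K-1$, so $x\wedge x'$ is infeasible by the same lemma. If $y\ne y'$, there are partners $i,i'$ with
$$\min(y_i,y_i')+\min(y_{i'},y_{i'}')<R-1.$$
No Read action for coordinate $i$ is then allowed at $x\wedge x'$, so Start is not viable. Lemma 1 gives $N_{\rm safe}\ge|U|$.

### 4.4 Size Analysis

*Proof of Theorem 1.* Take $C_d$ sufficiently large, and set
$$L=\lfloor h/4\rfloor,\qquad K=\min\Big\{\big\lfloor\sqrt{n/h}\big\rfloor^{L},\ \Big\lfloor\frac{m}{24d}\Big\rfloor\Big\},\qquad B=\lceil K^{1/L}\rceil,\qquad R=\Big\lfloor\frac{m}{24dK}\Big\rfloor.$$
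Then $2d\le L\le K\le B^L$, $\;2\le B\le\sqrt{n/h}$, and $m/(48d)\le RK\le m/(24d)$. The branching is at most $\max\{d,L\}\le h$.

There are at most $2+2dL\Lambda=O(\sqrt{nh})$ states. This is at most $n/2$ when $C_d$ is large.

The number of actions $(u,p)$ over all Read states is at most
$$dR\sum_{j=1}^L(Z_j+1)\le dR(2K+L)\le 3dRK\le m/8.$$
Start and the Check states have at most $d^2L\Lambda^{d-1}$ actions together. Since $L\ge2d$ and $K\le k^2$, we have $B^{d-1}\le2^{d-1}\sqrt K\le2^{d-1}k$. These actions therefore number $O(hk)$, which is at most $m/8$ when $C_d$ is large.

It remains to give every state exactly $k$ actions. If a state has $a>k$ actions, distribute them among $\lceil a/k\rceil\le2a/k$ new states. The original state selects one of these by a deterministic action of cost zero. In total this adds at most $2(m/4)/k=n/2\le k$ states, so every selection needs at most $k$ actions. Pad with duplicate actions and unreachable states. Runs now reach End within $4L\le h$ steps, and the feasible nonnegative budgets are unchanged. Hence $N_{\rm safe}\ge|U|$ still holds.

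Finally, $\lfloor\sqrt{n/h}\rfloor\ge(n/h)^{1/3}$ and $L\ge h/5$, so
$$K\ge\min\{(n/h)^{h/15},\,m/(48d)\}.$$
Substitute this in (4) and use $d-1-q\ge d/4$. The theorem follows with $\gamma_d=(48d)^{1-d}/(d-1)!$. $\square$

### 4.5 Users Who Tolerate Violations

In the construction above, a false announcement may be caught with only a tiny probability. One might suspect that the bound is caused by the value $-\infty$. The next theorem shows that the exponent $d-1$ persists without it, at the price of polylogarithmically many states.

Say that a policy *$\eta$-serves* $x$ if, with probability at least $\eta$, it earns total goal reward $1$ while using only pairs allowed at $x$.

**Theorem 2.** *Let $d\ge3$, $L\ge1$, and $0<\eta\le1$. There are an MDP with $k=2^L+1$ actions, horizon $dL$, and $(dL/\eta)^{O(d)}$ states, and a set $U$ of at least $(k-1)^{d-1}/(d-1)!$ budgets, such that:*

1. *every state has an action of cost zero, every run earns $0$ or $1$, and $V(x)=1$ for all $x\in U$;*
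2. *every policy, even a randomized and history-dependent one, $\eta$-serves at most $2/\eta$ members of $U$.*

Thus $\Omega(\eta k^{d-1})$ policies are needed to $\eta$-serve all of $U$. The proof is in Section B of the Appendix.

## 5 UPPER BOUNDS: SHORT HORIZON OR SMALL BRANCHING

In this section, we show that both the horizon and the branching in Theorem 1 are needed. Sections 5.1 and 5.2 give a counting lemma. Section 5.3 applies it to MDPs, and Section 5.4 compares the result with the lower bounds.

**Theorem 3.** *For every MDP, with $h=\min\{T,b\}$ and $0<\varepsilon\le1$,*
$$N_{\rm safe}\le\min\Big\{(m+1)^{d-1},\ \ d!\,m^q(2dn^2)^{dh},\ \ d!\,m^q(2dn2^n)^d\Big\},$$
$$N_\varepsilon\le\min\Big\{(1+T/\varepsilon)(m+1)^{d-1},\ \ d!\,m^q(4dnT/\varepsilon)^{4dh}\Big\}.$$

### 5.1 Layered Systems

In each coordinate, replace every cost by its rank among the distinct costs. Replace a budget by the number of distinct costs that it meets. We may then assume that costs lie in $[m]^d$ and budgets in $\{0,\dots,m\}^d$. We write $e$ for a state-action pair.

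**Definition 2.** *A layered system consists of $G\ge1$ Boolean functions of the budget, called gates. Each gate $g$ has a layer $\ell(g)\in[H]$ and the form*
$$g(x)=1\iff \text{some } e \text{ has } c(e)\le x \text{ and } \varphi_{g,e}(x)=1.$$
*Here $\varphi_{g,e}$ is a monotone Boolean function, possibly constant, of the gates in lower layers. A budget $x$ is tight if, for each $i$ with $x_i>0$, some gate differs at $x$ and $x-\mathbf 1_i$.*

All gates are nondecreasing in $x$. By lowering coordinates for as long as no gate changes, we can move from any $x$ to a tight $x'\le x$ with the same gate values.

### 5.2 Counting Tight Budgets

**Lemma 3.** *A layered system has at most $d!\,m^q(2dG)^{dH}$ tight budgets.*

For $H=1$, this is a form of the known bound for orthants (Boissonnat et al., 1998; Kaplan et al., 2008), and we use the vertex-sliding technique from that literature. With more layers, the pairs that count for a gate depend on up to $2^G$ patterns of lower gates. The lemma shows that each layer nevertheless costs only a polynomial in $G$. The proof is in Section C of the Appendix.

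### 5.3 From Tight Budgets to Policies

*Proof of Theorem 3.* We construct three families.

*Lines.* The grid consists of $(m+1)^{d-1}$ lines parallel to the last axis, and $V$ is nondecreasing on each. For every line and every integer $0\le j\le T/\varepsilon$, take an optimal policy at the lowest point with $V\ge j\varepsilon$, if there is one. This is an $\varepsilon$-cover. The policies for $j=0$ form a safe cover.

*Short horizon.* Let $\theta=\varepsilon/T$, and let $\lfloor\cdot\rfloor_\theta$ round down to a multiple of $\theta$. Put $W_0=0$ and
$$W_t(s,x)=\max_{a:\ c(s,a)\le x}\Big\lfloor \mathrm{goal}(s,a)+\sum_{s'}P(s'\mid s,a)\,W_{t-1}(s',x)\Big\rfloor_\theta. \tag{5}$$
The sum runs over the support, and an empty maximum is $-\infty$. By induction, $W_t$ is at least the optimal $t$-step value minus $t\theta$, and the greedy policy for (5) has $t$-step value at least $W_t$.

For each $s$, each $t\in[T]$, and each multiple $v\in[0,T]$ of $\theta$, place the gate "$W_t(s,x)\ge v$" in layer $t$. The value $W_t(s,x)$ is the largest $v$ whose gate is on, or $-\infty$ if none is. So (5) defines a layered system with $H=T$ and $G\le2nT^3/\varepsilon$.

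Take a greedy policy at every tight budget. Given a feasible $x$, choose a tight $x'\le x$ with the same gate values. The policy for $x'$ is safe at $x$ and has value at least $V(x)-\varepsilon$. For a safe cover, set all goal rewards to zero, so that only the $nT$ gates with $v=0$ are needed. Lemma 3 gives
$$N_\varepsilon\le d!\,m^q(4dnT^3/\varepsilon)^{dT},\qquad N_{\rm safe}\le d!\,m^q(2dnT)^{dT}. \tag{6}$$

*Small branching.* Now let $\theta=\varepsilon/(2bT^2)$. The *type* of $(s,a)$ records $s$, the support of $P(\cdot\mid s,a)$, and the goal reward and nonzero transition probabilities rounded down to multiples of $\theta$. There are at most
$$n^{b+1}(1+1/\theta)^{b+1}\le(3n^2T^2/\varepsilon)^{2b}$$
types. Use a single layer with one gate per type, which is on when some pair of that type is allowed.

Let $x$ be feasible, and let $x'\le x$ have the same gate values. Take an optimal policy for $x$, and replace each pair that it uses by a pair of the same type allowed at $x'$. Supports are unchanged, so the new policy is safe at $x'$. Each Bellman step adds at most $\theta+b\theta T$ to the difference between the two values. Hence $V(x')\ge V(x)-\varepsilon$, and optimal policies at the tight budgets form an $\varepsilon$-cover.

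For a safe cover, a type need only record the state and the support. Lemma 3 gives
$$N_\varepsilon\le d!\,m^q(6dn^2T^2/\varepsilon)^{2db},\qquad N_{\rm safe}\le d!\,m^q\big(2dn\min\{n^b,2^n\}\big)^d. \tag{7}$$

This includes the bound with $2^n$. The bounds involving $h$ follow from (6) when $T\le b$, in which case $T\le n$, and from (7) otherwise. $\square$

### 5.4 Comparison of the Bounds

**Corollary 1.** *Fix $d\ge3$, and consider the largest $N_{\rm safe}$ among MDPs with $n$ states and $k$ actions.*

1. *If $\lfloor d/2\rfloor\le n=o(\log k)$, it is $k^{\lfloor d/2\rfloor+o(1)}$.*
2. *If $k\ge2$ and $C_d\log k\le n\le k$, it is $\Theta((nk)^{d-1})$.*
3. *Restrict to horizon $T$ and branching at most $b$, and let $h=\min\{T,b\}$. If $C_d\le n\le k$ and $8d\le h\le\sqrt n$, then up to factors depending on $d$ it is*
$$\min\big\{(nk)^{d-1},\ (nk)^{\lfloor d/2\rfloor}\,n^{\alpha dh}\big\}\qquad\text{for some }\alpha\in[1/120,\,3].$$

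*Proof.* Part 1 follows from (3) and the last bound on $N_{\rm safe}$ in Theorem 3.

For part 2, apply Theorem 1 with $h=\max\{8d,\lceil20\log k\rceil\}$. We may assume $n/h\ge64$, so $(n/h)^{dh/60}\ge k^{2d}\ge(nk)^d$. Theorem 3 gives the upper bound.

For part 3, use $n/h\ge\sqrt n$ in Theorem 1 and $2dn^2\le n^3$ in Theorem 3. $\square$

For fixed $\varepsilon$, Theorem 3 gives $N_\varepsilon\le k^{\lfloor d/2\rfloor+o(1)}$ whenever $h\log(2nT)=o(\log k)$. The MDPs in part 2 with $n=\Theta(\log k)$ and $T=h$, and those of Theorem 2 with fixed $\eta$, have $h\log(2nT)=O(\log k\log\log k)$. So this condition is optimal up to a factor of $\log\log k$.

## 6 CONCLUSION AND FUTURE WORK

Giving up exact optimality reduces the exponent of the number of actions from $d$ to $\lfloor d/2\rfloor$ in small models. With logarithmically many states and random transitions, it can reduce the exponent by only one, even if safety is all that is required.

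Several gaps remain. We have not determined the constant $\alpha$ in Corollary 1 or the optimal dependence on $\varepsilon$. When $h=n^{1-o(1)}$ and $h=o(n)$, the stated bounds differ in having $n/h$ or $n$ as the base. Our lower bounds also concern lists of policies. They do not prevent storing the MDP and solving it again for each user.

## REFERENCES

Anonymous. Multi-objective value iteration with parameterized threshold-based safety constraints. Manuscript under double-blind review, n.d.

K. E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, 1968.

C. Bazgan, F. Jamain, and D. Vanderpooten. On the number of non-dominated points of a multicriteria optimization problem. *Discrete Applied Mathematics*, 161, 2013.

S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

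J.-D. Boissonnat, M. Sharir, B. Tagansky, and M. Yvinec. Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete & Computational Geometry*, 19, 1998.

J. Gorski, K. Klamroth, and S. Ruzika. Generalized multiple objective bottleneck problems. *Operations Research Letters*, 40, 2012.

H. Kaplan, N. Rubin, M. Sharir, and E. Verbin. Efficient colored orthogonal range counting. *SIAM Journal on Computing*, 38, 2008.

R. M. Karp and M. O. Rabin. Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31, 1987.

R. J. Lipton. Efficient checking of computations. In *STACS*, 1990.

D. J. Lizotte, M. Bowling, and S. A. Murphy. Linear fitted-Q iteration with multiple reward functions. *Journal of Machine Learning Research*, 13, 2012.

C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

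## A PROOF OF LEMMA 2

**Lemma 2.** *Let $x=Ky+z$ with $y\in Y$, $z\in\mathbb Z_{\ge0}^d$, and $\sum_i z_i\le K-1$. Then Start is viable at $x$ if and only if $\sum_i z_i=K-1$.*

*Proof.* An action $(u,p)$ of $\mathrm{Read}(i,j,\sigma)$ is allowed exactly when $u=y_i$ and $p\le z_i^{(j)}$. Indeed, coordinate $i$ forces $u\le y_i$ and its partner forces $u\ge y_i$. If there is no partner, then $u=y_i=0$. What remains is the condition $B^{L-j}p\le z_i$.

Suppose first that $\sum_i z_i=K-1$. By induction on $j$, the states $\mathrm{Read}(i,j,z_i^{(j)})$ and $\mathrm{Check}(i,j,z_i^{(j)})$ are viable for all $i$. The former uses $(y_i,z_i^{(j)})$, whose successors are the states $\mathrm{Check}(i,l,z_i^{(l)})$ with $l<j$, or End. The latter uses the residues of $z_1^{(j)},\dots,z_d^{(j)}$, which form an action because $0\le E_j<d$. Start is then viable using the residues of $z$.

For the converse, we prove two statements by induction on $j$.

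- **(a)** If $\mathrm{Read}(i,j,\sigma)$ is viable, then $E_j<dB$ and $\sigma\equiv z_i^{(j)}-D$ for an integer $0\le D<dB$.
- **(b)** If $\mathrm{Check}(i,j,\sigma)$ is viable, then $E_j<d$ and $\sigma\equiv z_i^{(j)}-D$ for an integer $0\le D<d$.

To prove (a) at level $j$, assume (b) at all lower levels. Let $(u,p)$ be an allowed action with viable successors. For $0\le l\le j$, put
$$D_l=z_i^{(l)}-\lfloor p/B^{j-l}\rfloor.$$
Since $0\le p\le z_i^{(j)}$, we have $D_l\ge0$ and $D_0=0$. Applying (1) to $z_i$ and to $B^{L-j}p$ gives $D_l\le BD_{l-1}+B-1$.

Suppose that $D_{l-1},E_{l-1}<d$, as is true for $l=1$. The last inequality and (2) give $D_l,E_l<dB$. If $l<j$, the successor $\mathrm{Check}(i,l,z_i^{(l)}-D_l)$ is viable. By (b), $E_l<d$ and $D_l$ is congruent to an integer in $[0,d)$. Since $0\le D_l<dB\le\Lambda$, it follows that $D_l<d$. We can therefore continue to $l=j$, where $D_j,E_j<dB$. As $\sigma\equiv p=z_i^{(j)}-D_j$, this proves (a).

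To prove (b) at level $j$, take an action $\rho$ with viable successors. By (a), we have $E_j<dB$, and $\rho_{i'}\equiv z_{i'}^{(j)}-F_{i'}$ with $0\le F_{i'}<dB$ for every $i'$. Hence
$$Z_j-\sum_{i'}\rho_{i'}\ \equiv\ E_j+\sum_{i'}F_{i'},\qquad 0\le E_j+\sum_{i'}F_{i'}<(d+1)dB=\Lambda. \tag{8}$$
The residue of the left side is less than $d$. So $E_j+\sum_{i'}F_{i'}<d$, and every summand is less than $d$. This proves (b).

If Start is viable, then (8) holds for $j=L$ with residue zero. Thus $E_L=0$, which means that $\sum_i z_i=K-1$. $\square$

## B PROOF OF THEOREM 2

We replace the Check states by fingerprints modulo random primes (Karp & Rabin, 1987). Comparing consecutive messages by fingerprints in small memory is an idea of Lipton (1990).

*Proof.* Use the notation of Section 2 with $B=2$ and $K=2^L$, so that $Z_j=2^j-1$. Let
$$U=\Big\{z\in\mathbb Z_{\ge0}^d:\sum_i z_i=K-1\Big\},\qquad w=\lceil2d^2L^2/\eta^2\rceil.$$
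The bound on $|U|$ is (4) with $R=1$.

*Construction.* There are rounds $j=L,L-1,\dots,1$, each with steps $i=1,\dots,d$. At step $(j,i)$ the agent may announce an integer $0\le p_{j,i}<2^j$, at cost $2^{L-j}p_{j,i}\mathbf 1_i$. Every remaining action costs zero and moves to End, an absorbing state with zero costs and rewards. After an announcement, the environment draws $\omega_{j,i}$ uniformly from the first $w$ primes. It applies two tests.

- At step $(j,i)$ with $j<L$, it requires $p_{j,i}\equiv\lfloor p_{j+1,i}/2\rfloor \pmod{\omega_{j+1,i}}$.
- At the last step of round $j$, it examines $\Gamma_j=Z_j-\sum_i p_{j,i}$ modulo $2d$. The residue must be less than $d$, and must be zero if $j=L$.

A failed test leads to End. The final announcement earns reward $1$ if it passes its tests. All other goal rewards are zero.

The state stores the step and the current round's running sum modulo $2d$. For each coordinate, it also stores the latest prime $\omega_{j,i}$ and the residue of $\lfloor p_{j,i}/2\rfloor$ modulo that prime. The first $w$ primes are at most $w^2$, so there are $(dL/\eta)^{O(d)}$ states. A user $z\in U$ safely passes every test by announcing $p_{j,i}=z_i^{(j)}$. This proves part 1.

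*Budgets with a smaller sum.* Fix any policy. Let $\mathcal F_z$ be the event that it earns $1$ using only pairs allowed at $z$. We claim that
$$\Pr(\mathcal F_z)\le\eta^2/2\qquad\text{if } z\in\mathbb Z_{\ge0}^d\text{ and }\sum_i z_i<K-1. \tag{9}$$

Put $p_{0,i}=0$ and $\Gamma_0=0$. On $\mathcal F_z$, every summand of
$$\Gamma_j=E_j+\sum_i\big(z_i^{(j)}-p_{j,i}\big) \tag{10}$$
is nonnegative. Call round $j$ *consistent* if $\lfloor p_{j,i}/2\rfloor=p_{j-1,i}$ for every $i$. Round $1$ is always consistent.

If round $j$ is consistent and $\Gamma_{j-1}<d$, then $0\le\Gamma_j\le2\Gamma_{j-1}+1<2d$. The second test then forces $\Gamma_j<d$, and forces $\Gamma_L=0$ when $j=L$. But $\Gamma_L\ge E_L\ge1$. Hence some round is inconsistent. For the smallest such $j$, we have $j\ge2$ and $\Gamma_{j-1}<d$.

By (10), each $p_{j-1,i}$ then belongs to
$$I_{j,i}=\{v\in\mathbb Z_{\ge0}:\ z_i^{(j-1)}-d<v\le z_i^{(j-1)}\}.$$
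This set has at most $d$ elements and does not depend on the run. Since the first test was passed, for some $i$ the prime $\omega_{j,i}$ divides a nonzero number $\lfloor p_{j,i}/2\rfloor-v$ with $v\in I_{j,i}$.

For any fixed step $(j,i)$, these numbers are determined before $\omega_{j,i}$ is drawn. Each has absolute value less than $2^L$, so it has at most $L$ prime divisors. Given the history, the probability that $\omega_{j,i}$ divides one of them is at most $dL/w$. A union bound over the $dL$ steps proves (9).

*Counting users.* Suppose that the policy $\eta$-serves $J\ge1$ members of $U$. Let $X$ count those among them for which $\mathcal F_z$ occurs, and let $\mu=\mathbb E X\ge J\eta$. For distinct members, $\mathcal F_z\cap\mathcal F_{z'}=\mathcal F_{z\wedge z'}$, and (9) applies. Therefore
$$\mu^2\le\mathbb E X^2\le\mu+J^2\eta^2/2\le\mu+\mu^2/2.$$
Thus $\mu\le2$ and $J\le2/\eta$. $\square$

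## C PROOF OF LEMMA 3

**Lemma 3.** *A layered system has at most $d!\,m^q(2dG)^{dH}$ tight budgets.*

*Proof.* A *certificate* for coordinate $i$ at $x$ is a pair $(g,e)$ with
$$c(e)\le x,\qquad c(e)_i=x_i,\qquad \varphi_{g,e}(x)=1,\qquad g(x-\mathbf 1_i)=0.$$
We need two observations.

*Existence.* If a gate of layer at most $\lambda$ differs at $x$ and $x-\mathbf 1_i$, then there is a certificate for $i$ whose gate has layer at most $\lambda$. To see this, take a differing gate $g$ of least layer, and take $e$ witnessing $g(x)=1$. Lower gates do not change, so $\varphi_{g,e}(x-\mathbf 1_i)=1$. Since $g(x-\mathbf 1_i)=0$, we must have $c(e)_i=x_i$.

*Persistence.* A certificate $(g,e)$ for $j$ survives the lowering of another coordinate, as long as $c(e)\le x$ and $\varphi_{g,e}(x)=1$ remain true. The condition $g(x-\mathbf 1_j)=0$ is preserved by monotonicity.

We apply Algorithm 1 to a tight budget.

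**Algorithm 1** Sliding a Tight Budget

1. Set $J=\{i:x_i>0\}$, and choose a certificate $(g_i,e_i)$ for each $i\in J$.
2. If $J$ is empty, stop. Otherwise choose $i\in J$ with $\ell(g_i)$ largest, and record $(i,g_i)$.
3. Lower $x_i$ as far as possible, subject to $x_i\ge0$ and to $c(e_j)\le x$ and $\varphi_{g_j,e_j}(x)=1$ for all $j\in J\setminus\{i\}$.
4. If $x_i=0$, remove $i$ from $J$ and return to step 2.
5. If $x_i=c(e_j)_i$ for some $j\in J\setminus\{i\}$, remove $i$ and one such $j$ from $J$, and return to step 2.
6. Replace the certificate for $i$ by one whose gate has strictly smaller layer, and return to step 2.

Step 1 is possible by tightness and existence. Step 3 preserves the certificates of the other members of $J$. If step 6 is reached, lowering $x_i$ once more would falsify some $\varphi_{g_j,e_j}$. A gate of layer less than $\ell(g_j)\le\ell(g_i)$ therefore differs at $x$ and $x-\mathbf 1_i$, so the required certificate exists.

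Each time a coordinate is chosen, it is removed or its layer decreases. There are thus at most $dH$ records, and at most $(dG+1)^{dH}\le(2dG)^{dH}$ possible sequences of records.

Each record undoes its step. The previous value of $x_i$ is the least one that makes the recorded gate true when the other coordinates are held fixed. Hence the final budget and the sequence of records determine the initial budget.

A coordinate never changes after its removal. In the final budget, it is either zero or belongs to a pair $\{i,j\}$ removed in step 5. For such a pair, $x_i=c(e_j)_i$ and $x_j=c(e_j)_j$. The final budget is therefore determined by a partial matching on $[d]$ and one state-action pair for each of its at most $q$ edges. This leaves at most $d!\,m^q$ final budgets, and the lemma follows. $\square$
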